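# The equivalence structure of marked graphs for nonparametric mixed Bayesian networks

Claude

*Autonomous unpublished manuscript*

Consider Bayesian networks whose variables are finite-valued or continuous, all observed, with unrestricted conditional densities. Conditional independence given a continuous variable cannot be tested in this setting, so Markov equivalence does not describe which networks data can tell apart. In this paper, we determine the relation that does. Call two networks on the same variables indistinguishable if every test based on independent, identically distributed observations has the same size under both. We prove that this holds exactly when, in every induced subgraph containing all the continuous vertices, the two networks have the same pairs of vertices with a common ancestor. Equivalently, one network can be turned into the other by three local operations on edges. The relation can be decided in $O(n^5)$ time for $n$ vertices, and when it fails, a test based on two observations shows the difference. As consequences, we settle observational equivalence for hidden-variable networks with finite-valued observations in which each hidden variable has its own designated indicator, and we determine when the testable content of a mixed network is a set of d-separations or a junction tree.

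## 1. INTRODUCTION

Many data sets record qualitative and quantitative variables together. A graphical model for such data is drawn as a marked graph, whose vertices are labelled discrete or continuous [11]. Wang and Guo [20] showed that junction trees organize marked graphs, interaction graphs and directed acyclic graphs (DAGs) in a common way. One of their motivations was structure learning, where a d-separation tree replaces large conditional independence tests by smaller ones [21]. Behind every such method lies the question of which graphs can be told apart by data at all.

For discrete variables the answer is classical. Two DAGs have the same model exactly when they have the same skeleton and v-structures [19], or equivalently when they are joined by reversals of covered edges [4].

For mixed data without parametric or smoothness assumptions, this is no longer the answer. Shah and Peters [18] proved that a valid test of conditional independence given a continuous variable has no power against any alternative; see also [14, 3]. It is not enough to discard those independences and compare the remaining ones. As Example 3.1 shows, two networks may have the same d-separations given discrete sets and still be distinguishable.

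Our main result, Theorem 3.1, is the counterpart of the theorems of Verma and Pearl [19] and Chickering [4] for fully observed mixed networks with unrestricted densities. It shows that four properties of a pair of marked DAGs are equivalent:

- every test has the same size under both;
- every test based on two observations has the same size under both;
- after deleting any set of discrete vertices, the same pairs have a common ancestor;
- one graph is obtained from the other by covered reversals and two rules for adding or deleting an edge.

The proof uses the hiding argument of [18] to pass to a model with hidden variables. This step does not by itself solve the problem, because deciding when two hidden-variable DAGs have the same observed model is a well-known open question [8]. Sufficient rules are known [10, 7], and the classification in [1] is complete for three observed variables and partial for four. The main work here is a completeness proof for the hidden-variable models that arise from marked graphs, with any number of vertices.

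We give three applications. The first concerns hidden variables with indicators. The second decides whether d-separations given discrete sets exhaust the testable content of a network. The third shows that the directed and undirected theories meet exactly at junction trees whose separators are discrete. Finally, we give a polynomial-time algorithm for comparing two networks.

## 2. PRELIMINARIES

Let $V=\Delta\cup\Gamma$ be a set of $n$ vertices. A discrete vertex $\delta\in\Delta$ takes values in $\{0,\dots,r_\delta-1\}$, where $r_\delta\ge2$ is fixed. A continuous vertex $\gamma\in\Gamma$ takes values in $[0,1)$; real-valued variables reduce to this case by a monotone transformation. A *law* is a distribution with a density with respect to the product of counting and Lebesgue measures. Graphs that are compared always have the same $\Delta$ and $\Gamma$.

For a DAG $D$ on $V$, write $pa(v)$ for the parents of $v$ and put $fa(v)=pa(v)\cup\{v\}$. The subgraph induced on $S$ is $D[S]$. Each vertex counts as its own ancestor and descendant. The model $\mathcal M(D)$ consists of the laws with a density $\prod_v p(x_v\mid x_{pa(v)})$. We use the standard Markov properties and facts about d-separation from [11].

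**Definition 2.1.** A *test* is a measurable $[0,1]$-valued function $\varphi$ of $N$ independent, identically distributed observations, for some $N$. Its *size* under a set $\mathcal M$ of laws is $\sup_{Q\in\mathcal M}E_Q\varphi$. A law $P$ *refutes* $\mathcal M$ if $E_P\varphi$ exceeds this size for some test $\varphi$. Two models, or their graphs, are *indistinguishable* if every test has the same size under both.

Let $\mathcal C(D)$ be the set of laws that do not refute $\mathcal M(D)$. It contains $\mathcal M(D)$, and every test has the same size under these two sets. Hence $D$ and $D'$ are indistinguishable if and only if $\mathcal C(D)=\mathcal C(D')$. Restricting $\mathcal M(D)$ to positive densities would not change any size, since these are dense in it in total variation.

We often use a *frequency test*. Suppose that the distributions of a finite-valued statistic under $\mathcal M$ lie in a closed set that misses its distribution under $P$. Reject when the empirical distribution is close to the latter. By Hoeffding's inequality the size tends to 0 and the power at $P$ tends to 1, so $P$ refutes $\mathcal M$.

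The *bit* of a vertex is $\beta_v=\mathbf 1\{X_v\ge1/2\}$. A distribution of bits *lifts* to a law: put $X_\delta=\beta_\delta$, and draw the $X_\gamma$ independently and uniformly from the halves of $[0,1)$ indicated by their bits. If the distribution of bits factorizes according to a graph, so does its lift.

Let $pa^+(v)$ be the set of vertices $u\ne v$ having a directed path to $v$ whose interior vertices are all continuous. Thus
$$pa^+(v)=pa(v)\cup\bigcup_{\gamma\in pa(v)\cap\Gamma}pa^+(\gamma).\tag{1}$$
Let $\mathcal Y=\prod_v\mathcal Y_v$ be a finite product in which each discrete vertex keeps its own state space. Define $\mathcal H(D)$ to be the set of distributions on $\mathcal Y$ generated by equations
$$Y_v=f_v\big(U_v,\;U_{pa^+(v)\cap\Gamma},\;Y_{pa^+(v)\cap\Delta}\big),\tag{2}$$
where the noises $U_v$ are independent. In the following lemma, part (i) is the argument of Rosset, Gisin and Wolfe [17]. Part (ii) is a marked version of the hidden Bayesian networks of Fritz [9].

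**Lemma 2.1.**

(i) *Each noise in (2) may be taken to have at most $|\mathcal Y|$ values, and $\mathcal H(D)$ is compact.*

(ii) *$\mathcal H(D)$ is the set of distributions of vectors $(g_v(H_v))_{v\in V}$, where $H$ is Markov to $D$, the variables $H_\gamma$ have arbitrary standard Borel state spaces, and $H_\delta=g_\delta(H_\delta)=Y_\delta$ for $\delta\in\Delta$. Finite state spaces suffice.*

*Proof.* (i) The distribution of $Y$ is the mean of its conditional distributions given $U_v$, which lie in a simplex of dimension $|\mathcal Y|-1$. By Carathéodory's theorem it is a convex combination of at most $|\mathcal Y|$ of them. Replace the distribution of $U_v$ accordingly, for each $v$ in turn. There are then finitely many choices of the functions $f_v$, and each gives a continuous image of a product of simplices.

(ii) If $H$ is Markov to $D$, we can write $H_v=h_v(U_v,H_{pa(v)})$ with independent noises. Substituting the equations of the continuous parents recursively gives (2). Conversely, take a representation (2) with finite noises. Let $H_\gamma$ be the list of arguments of $f_\gamma$, and put $H_\delta=Y_\delta$. By (1), each $H_v$ is a function of $U_v$ and $H_{pa(v)}$. □

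Write $P^{[m]}$ for the distribution of $(X_\Delta,\lfloor mX_\Gamma\rfloor)$ under $P$. The next lemma adapts to a network the device of [18, 14], which hides information in the fine position of a continuous variable.

**Lemma 2.2.** *$P\in\mathcal C(D)$ if and only if $P^{[m]}\in\mathcal H(D)$ for every $m$.*

*Proof.* By Lemma 2.1, $Q^{[m]}$ lies in the compact set $\mathcal H(D)$ whenever $Q\in\mathcal M(D)$. If $P^{[m]}$ does not, a frequency test shows that $P$ refutes $D$.

For the converse, fix a test $\varphi$ based on $N$ observations. Let $P_m$ be the histogram law that has $P_m^{[m]}=P^{[m]}$ and is uniform within cells of the grid. Since $P_m\to P$ in total variation, it suffices to bound $E_{P_m}\varphi$ by the size of $\varphi$.

Represent $P^{[m]}$ as in Lemma 2.1(ii), with every $H_\gamma$ taking values in $\{1,\dots,k\}$. Cut each interval $[y/m,(y+1)/m)$ into $\ell$ equal blocks, and cut each block into $k$ equal pieces. A codebook $\sigma$ labels the pieces of every block bijectively by $1,\dots,k$, separately for each $\gamma$.

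Given $\sigma$, draw $H$ and put $X_\delta=H_\delta$. For each $\gamma$, choose a block uniformly from the interval with $y=g_\gamma(H_\gamma)$, and choose $X_\gamma$ uniformly from its piece labelled $H_\gamma$. The value of $H_\gamma$ can be read from $X_\gamma$, so the resulting law $Q_\sigma$ belongs to $\mathcal M(D)$.

Now choose all the labellings independently and uniformly, and draw $N$ observations with this one codebook. Condition on the hidden vectors and the chosen blocks. Unless some block is chosen twice for the same $\gamma$, the points are independent and uniform in their blocks, just as in a sample from $P_m$. A repetition has probability at most $|\Gamma|N^2/\ell$. Hence
$$E_{P_m}\varphi\le\max_\sigma E_{Q_\sigma}\varphi+|\Gamma|N^2/\ell .$$
Let $\ell\to\infty$. □

## 3. CHARACTERIZATIONS OF INDISTINGUISHABLE NETWORKS

In this section, we introduce an invariant and a set of operations, and prove that both are complete.

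**Definition 3.1.** Let $\Gamma\subseteq S\subseteq V$ and $a,b\in S$. The triple $(S,a,b)$ is a *link* of $D$ if $a$ and $b$ have a common ancestor in $D[S]$.

**Definition 3.2.** An edge $u\to w$ is *covered* if $pa(w)=fa(u)$. It is *redundant* if at least one of the following holds:

(R1) there is a continuous vertex $c$ with $u\to c\to w$;

(R2) $u$ has a continuous parent, and $pa(u)\subseteq pa(w)$.

A *move* reverses a covered edge, deletes a redundant edge, or adds an edge so that the result is a DAG in which that edge is redundant.

The inverse of a move is a move. Rules (R1) and (R2) are the marked forms of known rules for hidden-variable DAGs [10, 7]. We check that they are sound here.

**Lemma 3.1.** *A move preserves $\mathcal H(D)$ for every $\mathcal Y$, and hence preserves $\mathcal C(D)$.*

*Proof.* Reversing a covered edge gives a Markov equivalent DAG [4], so Lemma 2.1(ii) applies. Deleting an edge that satisfies (R1) changes none of the sets $pa^+(v)$.

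Let $u\to w$ satisfy (R2), let $c$ be a continuous parent of $u$, and let $D^-$ be the graph without this edge. Clearly $\mathcal H(D^-)\subseteq\mathcal H(D)$. In a directed path, a segment $p\to u\to w$ can be replaced by $p\to w$. Therefore $u$ is the only vertex that a set $pa^+(z)$ can lose.

Given a representation (2) for $D$, replace $U_c$ by the pair $(U_c,U_u)$ and make the noise at $u$ constant. If $u$ is continuous, every vertex $z$ that used $U_u$ has $c\in pa^+(z)$ in $D^-$, and can still read it.

If $u$ is discrete, only $u$ used $U_u$, and it can still read it. A vertex $z$ that loses the argument $Y_u$ either equals $w$ or has $w$ as a continuous member of $pa^+(z)$. In $D^-$ we then have $pa^+(u)\subseteq pa^+(w)\subseteq pa^+(z)$, so $z$ can recompute $Y_u$.

Thus $\mathcal H(D)=\mathcal H(D^-)$. The last assertion follows from Lemma 2.2. □

The next inequality is of the instrumental type [15]. It is obtained by deleting vertices, as in Evans [6].

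**Lemma 3.2.** *For $\Gamma\subseteq S\subseteq V$, $a,b\in S$ and $i\in\{0,1\}$, let*
$$F_i=\{\beta_a=\beta_b=i,\ \ X_\delta=0\text{ for all }\delta\notin S\}.$$

(i) *If $(S,a,b)$ is not a link of $D$, then every $Q\in\mathcal M(D)$ satisfies*
$$\sqrt{Q(F_0)}+\sqrt{Q(F_1)}\le1.\tag{3}$$

(ii) *If it is a link, then some $P\in\mathcal M(D)$ has $P(F_0)=P(F_1)=1/2$.*

*Proof.* (i) Write $X_v=h_v(U_v,X_{pa(v)})$ with independent noises. Define $X^\circ$ by the same equations on $S$ and by $X^\circ_\delta=0$ outside $S$. On the event $X_{V\setminus S}=0$, induction along a topological order gives $X^\circ=X$.

The variables $X^\circ_a$ and $X^\circ_b$ depend on disjoint sets of noises, so they are independent. If their bits equal 1 with probabilities $s$ and $t$, then $Q(F_1)\le st$ and $Q(F_0)\le(1-s)(1-t)$. The Cauchy–Schwarz inequality gives (3).

(ii) Draw a fair bit at a common ancestor of $a$ and $b$ in $D[S]$. Copy it to all descendants of that vertex in $D[S]$, set all other bits to 0, and lift. □

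Consider the test that takes two observations and rejects when one lies in $F_0$ and the other in $F_1$. Under (3) it rejects with probability $2Q(F_0)Q(F_1)\le1/8$. Under the law in (ii) it rejects with probability $1/2$. Thus graphs with different links are distinguishable. In particular, by Lemma 3.1, *moves preserve links*.

Let $\prec$ be a topological order of $D$. We call $D$ *saturated for $\prec$* if no edge $u\to w$ with $u\prec w$ can be added by a move. Any DAG can be saturated by adding such edges until none remains.

**Lemma 3.3.** *Let $D$ be saturated for $\prec$. Then $pa^+(w)=pa(w)$ for all $w$. If $u\prec w$ and $u\notin pa(w)$, there is a directed path $\pi$ from a vertex $t$ to $u$, possibly of length zero, such that:*

(i) *$\pi$ avoids $pa(w)$, and $t$ has no continuous parent;*

(ii) *$(S,t,w)$ is not a link, where $S=\Gamma\cup\pi\cup\{w\}$.*

*Proof.* The first assertion follows from (R1) by induction on the length of a path.

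Among the vertices from which $u$ can be reached by a directed path avoiding $pa(w)$, let $t$ be the first in the order, and let $\pi$ be such a path. Then $pa(t)\subseteq pa(w)$, since otherwise $\pi$ could be extended backwards. If $t$ had a continuous parent, $t\to w$ could be added by (R2). This proves (i).

The parents of $t$ are discrete and lie in $pa(w)$, so none of them belongs to $S$. Hence $t$ is its own only ancestor in $D[S]$. Suppose that $D[S]$ contained a directed path from $t$ to $w$, and let $z$ be the last vertex of this path that lies on $\pi$. All vertices strictly between $z$ and $w$ are continuous. Thus $z\in pa^+(w)=pa(w)$, contrary to (i). □

**Corollary 3.1.** *Two DAGs that have the same links and are saturated for the same order are equal.*

*Proof.* Suppose that $u\to w$ is an edge of $D'$ but not of $D$. Apply Lemma 3.3 to $D$. Then $(S,t,u)$ is a link and $(S,t,w)$ is not. This is impossible in $D'$, because every ancestor of $u$ in $D'[S]$ is an ancestor of $w$. □

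It remains to bring two graphs into a common order. We do this one sink at a time, a strategy used by Chickering [5] for ordinary DAG models. The following lemma shows that a suitable move is always available.

**Lemma 3.4.** *Let $D$ and $D'$ have the same links. Let $v_1,\dots,v_n$ be a topological order of $D'$, and put $v=v_k$ and $W=\{v_1,\dots,v_k\}$. Suppose that $D$ is saturated for an order $\prec$ in which the vertices of $W$ come first. Suppose also that every vertex of $R=\{w\in W:v\prec w\}$ is a descendant of $v$ in $D$. Then the following hold in $D$.*

(i) *$pa(v)\subseteq pa(c)$ for every child $c$ of $v$ in $W$.*

(ii) *If $v$ has a child in $W$ and has no continuous parent, then some edge $v\to c$ with $c\in W$ is covered.*

*Proof.* Parents refer to $D$ unless otherwise stated. Note that in $D'$ the vertex $v$ is not an ancestor of any other vertex of $W$.

(i) For continuous $v$ this follows from (R1). Let $v$ be discrete, and suppose that $p\in pa(v)\setminus pa(c)$. Lemma 3.3 gives a path $\pi$ from some $t$ to $p$ such that $(S,t,c)$ is not a link, where $S=\Gamma\cup\pi\cup\{c\}$. On the other hand, $(S\cup\{v\},t,c)$ is a link, because $p\to v\to c$.

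Both $t$ and $c$ lie in $W\setminus\{v\}$. In $D'$, adding $v$ to $S$ therefore changes the ancestors of neither. This contradicts the equality of links.

(ii) We first find a vertex $h\in R$ such that $h\to v$ in $D'$. Let $c_0\in W$ be a child of $v$ in $D$. Then $c_0$ and $v$ also have a common ancestor in $D'[\Gamma\cup\{c_0,v\}]$, and this ancestor is not $v$. So $v$ has a parent $h$ in that subgraph.

If $h=c_0$, then $h\in R$. Otherwise $h$ is a continuous vertex of $W$, and $(\Gamma\cup\{v\},h,v)$ is a link of $D'$, hence of $D$. Since $v$ has no parent in $D[\Gamma\cup\{v\}]$, it must be an ancestor of $h$ there. Again $h\in R$.

Let $c$ be the first vertex of $R$ that is an ancestor of $h$ in $D$. It has no parent in $R$. As it is a descendant of $v$, it is a child of $v$, and all its other parents precede $v$. We claim that $v\to c$ is covered. By (i), it suffices to exclude a vertex $p\in pa(c)\setminus fa(v)$.

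For such a $p$, Lemma 3.3 gives a path $\pi$ from some $t$ to $p$ such that $t$ and $v$ have no common ancestor in $D[\Gamma\cup\pi\cup\{v\}]$. Put
$$S=\Gamma\cup\pi\cup\{v\}\cup R .$$
The vertices of $R$ come after both $t$ and $v$, so $(S,t,v)$ is still not a link. However, $(S,t,h)$ is a link: follow $\pi$, then $p\to c$, and then a directed path from $c$ to $h$, which lies in $R$. In $D'$, the link $(S,t,h)$ and the edge $h\to v$ make $(S,t,v)$ a link. This is a contradiction. □

**Theorem 3.1.** *For two DAGs $D$ and $D'$ on the same marked vertex set, the following are equivalent:*

(1) *$D$ and $D'$ are indistinguishable;*

(2) *every test based on two observations has the same size under $\mathcal M(D)$ and $\mathcal M(D')$;*

(3) *$D$ and $D'$ have the same links;*

(4) *$D$ can be transformed into $D'$ by moves.*

*If they fail, some test based on two observations has size at most $1/8$ under one model and power $1/2$ at a law of the other.*

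*Proof.* Clearly (1) implies (2). The test described after Lemma 3.2 shows that (2) implies (3), and gives the last assertion. Lemma 3.1 shows that (4) implies (1).

Assume (3), and fix a topological order $v_1,\dots,v_n$ of $D'$. By downward induction on $k$, we transform $D$ so that it has a topological order ending with $v_k,\dots,v_n$. Its links stay equal to those of $D'$ throughout.

Suppose that $D$ has an order ending with $v_{k+1},\dots,v_n$. Put $v=v_k$ and $W=\{v_1,\dots,v_k\}$, and let $R$ be the set of proper descendants of $v$ in $W$. If $R$ is empty, the step is complete. Otherwise choose a topological order of the form
$$W\setminus(R\cup\{v\}),\quad v,\quad R,\quad v_{k+1},\dots,v_n,\tag{4}$$
and saturate $D$ for it. This does not change $R$, so Lemma 3.4 applies.

If $v$ has a continuous parent, then all its edges to children in $W$ satisfy (R2), by Lemma 3.4(i). Delete them one at a time. Now $v$ can be placed last in $W$, and the step is complete.

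If $v$ has no continuous parent, reverse a covered edge $v\to c$ given by Lemma 3.4(ii). The new graph still has an order ending with $v_{k+1},\dots,v_n$. Every directed path from $v$ in it was present before, and $c$ is no longer a descendant of $v$. Thus $R$ has become smaller, and we repeat the procedure.

In the end, $v_1,\dots,v_n$ is a topological order of both graphs. Saturate both for this order. The results are equal by Corollary 3.1, and undoing the additions made to $D'$ completes the transformation. □

The relation does not depend on the numbers $r_\delta\ge2$. For $\Gamma=\emptyset$ no edge is redundant, and we recover the theorem of [4]. For $\Delta=\emptyset$, condition (3) says that the graphs imply the same marginal independences. A transformational characterization of that relation was given by Markham et al. [12]. The next two examples show features of the mixed case.

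**Example 3.1.** Let $\Gamma=\{h\}$, and let $D$ have the edges $a\to z\to b$, $h\to z$ and $h\to b$. Let $D'$ have the additional edge $a\to b$. In both graphs, the only d-separation given a discrete set is that of $a$ from $h$ given $\emptyset$. Yet $(\{a,b,h\},a,b)$ is a link of $D'$ only, so the graphs are distinguishable.

**Example 3.2.** Let $\Gamma=\{h\}$, and take the edges $h\to u,w,x,y$, together with $p\to u$, $p\to w$, $u\to x$, $w\to y$ and $u\to w$. We may add $x\to w$ by (R2). Alternatively, we may reverse $u\to w$ and then add $y\to u$. The two results are indistinguishable, and no redundant edge can be added to either, but their skeletons differ. So indistinguishability cannot be decided by adding all possible edges and then checking Markov equivalence.

Each class can also be recognized from a single suitable law.

**Corollary 3.2.** *For every $D$ there is a law $P\in\mathcal M(D)$ that refutes every DAG lacking a link of $D$. Among the DAGs not refuted by $P$, those with the fewest links are exactly those indistinguishable from $D$.*

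*Proof.* Let $0<\varepsilon<2^{-n}n^{-2}$. Set $\beta_v=1$ with probability $\varepsilon$ if all parental bits are 0, and with probability $1/2$ otherwise. Let $P$ be the lift.

Take a link $(S,a,b)$ with common ancestor $r$. The event that all bits are 0 gives $P(F_0)\ge1-n\varepsilon$. The event that the bits are 1 exactly on the descendants of $r$ in $D[S]$ gives $P(F_1)\ge2^{-n}\varepsilon$. Thus (3) is violated, and a frequency test refutes every graph without this link. Since $P$ does not refute $D$, the second assertion follows from Theorem 3.1. □

## 4. THE TESTABLE STRUCTURE OF VARIOUS GRAPHICAL MODELS

### 4.1 Networks with hidden variables and indicators

Consider a Bayesian network with finite-valued observed variables and with hidden variables $H_\gamma$, $\gamma\in\Gamma$, whose state spaces are unrestricted. Suppose that each $H_\gamma$ has a designated *indicator* $Y_\gamma$, that is, an observed child with no other parent and no child. Apart from this, edges among hidden and observed variables are arbitrary.

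Let $\Delta$ index the other observed variables, and let $D$ be the DAG obtained by omitting the indicators. The noise of $Y_\gamma$ can be absorbed into $H_\gamma$. By Lemma 2.1(ii), the set of observed distributions is therefore $\mathcal H(D)$.

**Theorem 4.1.** *Consider two such networks with the same observed variables and the same designated indicators, and let every observed variable have at least two levels. They have the same set of observed distributions if and only if their DAGs $D$ and $D'$ have the same links.*

*Proof.* If the links agree, apply Theorem 3.1 and Lemma 3.1. Conversely, the proof of Lemma 3.2 applies to the vector $H$, with $\beta_v=\mathbf 1\{Y_v\ne0\}$. It shows that a triple is a link exactly when some member of $\mathcal H(D)$ violates (3). □

This settles the equivalence problem of [8, 1] within this class. Every hidden-variable model with finite-valued observations is a margin of a model in the class, but the theorem does not extend automatically to such margins.

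### 4.2 D-separations given discrete sets

Let $\mathcal I(D)$ be the set of laws satisfying $X_A\perp X_B\mid X_Z$ whenever a set $Z\subseteq\Delta$ d-separates $A$ from $B$ in $D$. Such a statement holds for $P$ if and only if it holds for all $P^{[m]}$, and it is a closed condition on each $P^{[m]}$. Frequency tests therefore give
$$\mathcal M(D)\subseteq\mathcal C(D)\subseteq\mathcal I(D).\tag{5}$$

Indistinguishable graphs have the same d-separations given discrete sets. Indeed, (5) gives $\mathcal M(D')\subseteq\mathcal I(D)$, and every d-connection in $D'$ is realized as a dependence by some distribution of bits that is Markov to $D'$ [13].

Call a marked DAG *nested* if, for each continuous vertex $c$, the families $fa(u)$ containing $c$ form a chain under inclusion. Evans [8] showed that a discrete hidden-variable model has inequality constraints unless it equals an ordinary DAG model. The following theorem gives an explicit criterion in our setting. Like his proof, it uses obstructions of the instrumental and Bell types [15, 2].

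**Theorem 4.2.** *Add redundant edges to $D$ until none can be added, and call the result $D^*$. If $D^*$ is nested, then $\mathcal C(D)=\mathcal I(D)=\mathcal M(D^*)$. Otherwise some law in $\mathcal I(D)$ refutes $D$.*

*Proof.* Neither $\mathcal C$ nor $\mathcal I$ changes under moves, so assume $D=D^*$. Then $D$ is saturated for each of its topological orders.

Suppose that $D$ is nested. Fix an order and a vertex $w$, and let $W$ consist of $w$ and its predecessors. Put
$$A=\{w\}\cup(pa(w)\cap\Gamma),\qquad Z=pa(w)\cap\Delta,\qquad B=W\setminus fa(w).$$
If $z\in W\setminus\{w\}$ and $fa(z)$ meets $A$, then $fa(z)$ and $fa(w)$ share a continuous vertex. Since $w\notin fa(z)$, nestedness gives $fa(z)\subseteq fa(w)$. Hence the moral graph of $D[W]$ has no edge between $A$ and $B$, and $Z$ d-separates them.

Every law in $\mathcal I(D)$ thus satisfies $X_w\perp X_B\mid X_{pa(w)}$ for every $w$, and so lies in $\mathcal M(D)$. Together with (5), this proves the first assertion.

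Now suppose that $D$ is not nested. Call two distinct vertices *siblings* if they have a common continuous parent. For $a\ne b$, write $a\sim b$ if $(\Gamma\cup\{a,b\},a,b)$ is a link. Since $pa^+=pa$, this means that $a$ and $b$ are adjacent or are siblings.

*Case 1. There are distinct vertices $a\not\sim b$ and a vertex $z$ such that $z$ is both a sibling and an ancestor of $b$, and $a$ is a parent or a sibling of $z$.*

No set $Z\subseteq\Delta\setminus\{a,b\}$ d-separates $a$ from $b$. If $z$ has a descendant in $Z$, the path from $a$ into $z$ and on to $b$ through a common continuous parent is open. Otherwise the route from $a$ to $z$, followed by a directed path to $b$, avoids $Z$ and has no collider.

Give $a$ and $b$ a common fair bit, set all other bits to 0, and lift. This law belongs to $\mathcal I(D)$. It violates (3) for $S=\Gamma\cup\{a,b\}$, so it refutes $D$.

*Case 2. There are no such vertices.*

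Call two siblings *bad* if their families are incomparable. By (R1), the family of a continuous vertex is contained in those of its children. Since $D$ is not nested, a bad pair $u,w$ exists. Choose one for which the sum of their numbers of ancestors is least, and take a topological order, with $u\prec w$ say.

Apply Lemma 3.3 to a vertex of $fa(u)\setminus fa(w)$, and extend the resulting path to $u$ if necessary. Its first vertex is not a sibling of $w$, but its last vertex is. Let $u_1$ be the first sibling of $w$ on the path and $p$ its predecessor. Then $p$ is not a parent, child or sibling of $w$, so $p\not\sim w$.

As we are not in Case 1, $u_1$ is not an ancestor of $w$. Hence $u_1,w$ is a bad pair, and minimality gives $u_1=u$. In particular, neither of $u,w$ is an ancestor of the other, so we may repeat the argument with their roles exchanged. We obtain a path on five distinct vertices,
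$$p\to u\leftarrow c\to w\leftarrow q,\qquad c\in\Gamma,\quad p\not\sim w,\quad q\not\sim u.\tag{6}$$

Let $\beta_p,\beta_q,\beta_u$ be independent fair bits, put $\beta_w=\beta_u\oplus\beta_p\beta_q$, and set all other bits to 0. This is the distribution of Popescu and Rohrlich [16]. Let $P$ be its lift.

We check that $P\in\mathcal I(D)$. A statement $X_A\perp X_B\mid X_Z$ can fail only if $A\cup B\cup Z$ contains both $u$ and $w$, and each of $A,B$ meets $\{p,u,w,q\}$. In that case the sequence $p,u,w,q$ has a member of $A$ and a member of $B$ with only members of $Z$ between them. For discrete $Z$, the corresponding segment of (6) is open.

It remains to show that $P^{[2]}\notin\mathcal H(D)$. Suppose that it has a representation (2) with finite noises, and substitute 0 for all the variables $Y_z$ outside $\{p,q,u,w\}$. Let $J(z)=\{z\}\cup(pa(z)\cap\Gamma)$ index the noises available to $z$. Put
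$$L=J(u)\cap J(w),\qquad L_u=J(u)\setminus L,\qquad L_w=J(w)\setminus L.$$
Then $Y_u$ is a function of $(Y_p,U_L,U_{L_u})$, and $Y_w$ is a function of $(Y_q,U_L,U_{L_w})$. By (6), $J(p)\cap J(w)=J(q)\cap J(u)=\emptyset$. We claim that there is a factorization
$$\Pr(Y_p=i,\,Y_q=j\mid U_L,U_{L_u},U_{L_w})=a_i(U_{L_u})\,b_j(U_{L_w})\,c_{ij}.\tag{7}$$

If $p$ is a parent or a sibling of $q$, then $q$ is discrete, since otherwise (R1) would give $p\sim w$. Also $q$ is not a sibling of $w$, since we are not in Case 1. Thus $J(q)\cap J(w)=\emptyset$. The symmetric statement holds as well. There are now three possibilities.

- If $p\not\sim q$, then $Y_p$ and $Y_q$ are functions of the disjoint sets of noises $J(p)$ and $J(q)$. So (7) holds with $c_{ij}=1$.
- If $p$ and $q$ are siblings, then $J(p)\cup J(q)$ misses $J(u)\cup J(w)$. So (7) holds with $a_i=b_j=1$.
- Otherwise, say $p\to q$. Then $p$ is discrete, because $q\not\sim u$. Hence $J(q)$ misses $J(p)\cup J(u)\cup J(w)$, and (7) holds with $b_j=1$.

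Fix a value of $U_L$ of positive probability. By (7), given this value and $(Y_p,Y_q)=(i,j)$, the variables $Y_u$ and $Y_w$ are independent. Moreover, the distribution of $Y_u$ depends only on $i$, and that of $Y_w$ only on $j$.

Their sum modulo 2 is the constant $ij$, so both are constants, say $s_i$ and $t_j$. Adding the four equations $s_i\oplus t_j=ij$ gives $0=1$. By Lemma 2.2, $P$ refutes $D$. □

### 4.3 Undirected marked graphs and junction trees

For an undirected marked graph $G$, let $\mathcal M(G)$ be the set of laws whose densities factorize over the cliques of $G$. Let $T$ be a junction tree whose nodes cover $V$, with empty separators allowed. Let $G_T$ join two vertices when they lie in a common node, and put $\mathcal M(T)=\mathcal M(G_T)$.

We recall two standard facts [11]. First, $\mathcal M(T)$ is defined by one conditional independence for each edge of $T$, given its separator. Second, the graphs $G_T$ are exactly the skeletons of DAGs with complete parent sets, and such a DAG has the same model as its skeleton.

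For any DAG $D$, let $G^+$ join distinct vertices $a,b$ when $(\Gamma\cup\{a,b\},a,b)$ is a link.

**Theorem 4.3.** *For a marked DAG $D$, the following are equivalent:*

(1) *$D$ is indistinguishable from some undirected marked graph;*

(2) *having a common ancestor is a transitive relation in $D[S]$ for every $S\supseteq\Gamma$;*

(3) *$\mathcal C(D)=\mathcal M(T)$ for a junction tree $T$ whose separators are contained in $\Delta$.*

*In this case, the nodes of $T$ may be taken to be the cliques of $G^+$.*

*Proof.* Assume (1), with undirected graph $G$. We show that $(S,a,b)$ is a link exactly when $a$ and $b$ are connected in $G[S]$.

If they are connected, put a common fair bit on their component, set the other bits to 0, and lift. This gives a member of $\mathcal M(G)$ violating (3), so the triple must be a link. If they are not connected, then $X_a\perp X_b\mid X_{V\setminus S}$ throughout $\mathcal M(G)$, which implies inequality (3). By Lemma 3.2(ii), the triple cannot be a link. This proves property (2).

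Assume (2). Orient $G^+$ along a topological order of $D$, obtaining a DAG $D^+$ that contains $D$. If $a$ and $b$ are parents of $w$ in $D^+$, transitivity gives them a common ancestor in $D[\Gamma\cup\{a,b,w\}]$. Since $w$ comes after both, they are adjacent in $G^+$. Thus $D^+$ has complete parent sets, and the cliques of $G^+$ form a junction tree $T$ with $\mathcal M(T)=\mathcal M(D^+)$.

Every link of $D$ is a link of $D^+$. Conversely, if $(S,a,b)$ is a link of $D^+$, then $a$ and $b$ are connected in $G^+[S]$, and transitivity makes it a link of $D$. By Theorem 3.1, $\mathcal C(D)=\mathcal C(D^+)$.

Transitivity also shows that any two neighbours of a continuous vertex in $G^+$ are adjacent. Such a vertex lies in only one clique, so all separators of $T$ are discrete. The independences defining $\mathcal M(T)$ are then among those defining $\mathcal I(D^+)$. By (5), $\mathcal C(D^+)=\mathcal M(T)$, which proves property (3).

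Finally, property (3) gives (1) with $G=G_T$. □

In the language of [20], the tree constructed here is a d-separation tree for $D$, and each of its edges gives an M-decomposition of $G^+$ with a discrete separator.

**Corollary 4.1.** *Let $T$ be a junction tree on $V$. Form $T^\circ$ by contracting every edge whose separator contains a continuous vertex, taking unions of the merged nodes. A law refutes $\mathcal M(T)$ if and only if it lies outside $\mathcal M(T^\circ)$.*

*Proof.* Let $D$ be a DAG with complete parent sets and skeleton $G_T$. A shortest path in $D[S]$ has no collider, so connected vertices have a common ancestor. Theorem 4.3 gives $\mathcal C(D)=\mathcal M(G^+)$.

Two vertices are adjacent in $G^+$ exactly when $G_T$ joins them by a path with continuous interior. The nodes containing any one vertex form a subtree of $T$, so this happens exactly when they lie in a common node of $T^\circ$. Thus $G^+=G_{T^\circ}$. □

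## 5. AN ALGORITHM FOR COMPARING MIXED BAYESIAN NETWORKS

A graph may have exponentially many links, but the proof of Theorem 3.1 compares two graphs without listing them.

**Algorithm** Compare_Marked_DAGs

**Input:** DAGs $D$ and $D'$ on the same marked vertex set.

**Output:** Whether $D$ and $D'$ are indistinguishable.

**Begin**

1. Choose a topological order $v_1,\dots,v_n$ of $D'$.
2. For $k=n,\dots,1$, put $v=v_k$ and $W=\{v_1,\dots,v_k\}$. While $v$ has a child in $D[W]$, do the following.
   - (a) Saturate $D$ for an order of the form (4).
   - (b) If all edges from $v$ into $W$ satisfy (R2), delete them.
   - (c) Otherwise, if one of these edges is covered, reverse it.
   - (d) If neither (b) nor (c) applies, return "distinguishable".
3. Saturate both graphs for $v_1,\dots,v_n$. Return "indistinguishable" if the results are equal, and "distinguishable" otherwise.

**End**

**Theorem 5.1.** *The algorithm is correct and runs in $O(n^5)$ time.*

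*Proof.* All changes are moves, so the answer "indistinguishable" is always correct. If the input graphs are indistinguishable, Lemma 3.4 excludes step 2(d), and Corollary 3.1 gives equality in step 3.

Each pass through the loop either stops the algorithm or reduces the number of descendants of $v$ in $W$. Hence there are $O(n^2)$ passes.

A saturation takes $O(n^3)$ time, as follows. Process the vertices $w$ in order. First add to $pa(w)$ the parents of its continuous parents, whose parent sets are already final. Then scan the earlier vertices $u$ in order, adding $u\to w$ whenever (R2) permits. Such an addition enables no addition by (R1), since $pa(u)\subseteq pa(w)$. Nor does it enable (R2) for a vertex already scanned, since the parents of that vertex precede $u$. The other operations of a pass take $O(n^2)$ time. □

## 6. DISCUSSION AND CONCLUSION

We have classified fully observed mixed Bayesian networks with unrestricted densities up to statistical indistinguishability. Links form a complete invariant, covered reversals and redundant edges generate each class, and membership can be decided in polynomial time.

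The classification limits what structure learning can guarantee. Suppose that a confidence set of graphs contains $D$ with probability at least $1-\alpha$ under every law in $\mathcal M(D)$. Then it does so under every law of every graph with the same links, at every sample size. Conversely, Corollary 3.2 shows that each class is singled out by a suitable law. Junction trees keep the unifying role given to them in [20], provided that their separators are discrete.

The results concern tests that are valid over the whole nonparametric model. Under a conditional Gaussian assumption, or a uniform smoothness bound, more graphs can be distinguished. We have not treated hidden variables without indicators. Nor have we characterized the one-sided relation $\mathcal C(D)\subseteq\mathcal C(D')$. Inclusion of links is necessary for it but not sufficient, as the discrete graphs $a\to b\leftarrow c$ and $a\to b\to c$ show.

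## REFERENCES

[1] ANSANELLI, M. M., WOLFE, E. and SPEKKENS, R. W. (2025). The observational partial order of causal structures with latent variables. arXiv:2502.07891.

[2] BELL, J. S. (1964). On the Einstein Podolsky Rosen paradox. *Physics* **1** 195–200.

[3] BOEKEN, P., SKAPINAKIS, E., GENIN, K. and MOOIJ, J. M. (2026). Topological criteria for hypothesis testing with finite-precision measurements. arXiv:2601.13946.

[4] CHICKERING, D. M. (1995). A transformational characterization of equivalent Bayesian network structures. *Proc. 11th Conf. Uncertainty in Artificial Intelligence* 87–98.

[5] CHICKERING, D. M. (2002). Optimal structure identification with greedy search. *J. Mach. Learn. Res.* **3** 507–554.

[6] EVANS, R. J. (2012). Graphical methods for inequality constraints in marginalized DAGs. *IEEE Int. Workshop on Machine Learning for Signal Processing*.

[7] EVANS, R. J. (2016). Graphs for margins of Bayesian networks. *Scand. J. Statist.* **43** 625–648.

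[8] EVANS, R. J. (2023). Latent-free equivalent mDAGs. arXiv:2209.06534.

[9] FRITZ, T. (2016). Beyond Bell's theorem II: Scenarios with arbitrary causal structure. *Comm. Math. Phys.* **341** 391–434.

[10] HENSON, J., LAL, R. and PUSEY, M. F. (2014). Theory-independent limits on correlations from generalized Bayesian networks. *New J. Phys.* **16** 113043.

[11] LAURITZEN, S. L. (1996). *Graphical Models.* Clarendon Press, Oxford.

[12] MARKHAM, A., DELIGEORGAKI, D., MISRA, P. and SOLUS, L. (2022). A transformational characterization of unconditionally equivalent Bayesian networks. *Proc. 11th Int. Conf. Probabilistic Graphical Models*.

[13] MEEK, C. (1995). Strong completeness and faithfulness in Bayesian networks. *Proc. 11th Conf. Uncertainty in Artificial Intelligence* 411–418.

[14] NEYKOV, M., BALAKRISHNAN, S. and WASSERMAN, L. (2021). Minimax optimal conditional independence testing. *Ann. Statist.* **49** 2151–2177.

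[15] PEARL, J. (1995). On the testability of causal models with latent and instrumental variables. *Proc. 11th Conf. Uncertainty in Artificial Intelligence* 435–443.

[16] POPESCU, S. and ROHRLICH, D. (1994). Quantum nonlocality as an axiom. *Found. Phys.* **24** 379–385.

[17] ROSSET, D., GISIN, N. and WOLFE, E. (2018). Universal bound on the cardinality of local hidden variables in networks. *Quantum Inf. Comput.* **18** 910–926.

[18] SHAH, R. D. and PETERS, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* **48** 1514–1538.

[19] VERMA, T. and PEARL, J. (1990). Equivalence and synthesis of causal models. *Proc. 6th Conf. Uncertainty in Artificial Intelligence*.

[20] WANG, X. and GUO, J. (2013). The tree structure of graphs for various graphical models. *Stat. Interface* **6**.

[21] XIE, X., GENG, Z. and ZHAO, Q. (2006). Decomposition of structural learning about directed acyclic graphs. *Artif. Intell.* **170** 422–439.
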